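\documentclass[12pt]{extarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem*{known}{Theorem}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark*}{Remarks}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}

\title{Invariance principle of random matrix products for the operator norm:
the exact tail condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

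\begin{abstract}
The norm of one $n\times n$ matrix with i.i.d.\ entries $\xi$ fluctuates as in the
Gaussian case exactly when $t^4\p(|\xi|>t)\to0$. We find the corresponding condition
for a product of $L\asymp n^a$ independent matrices, for every $0<a<3$. The entries
are copies of a fixed real variable $\xi$ with mean zero and variance one, or complex
with independent real and imaginary parts distributed as $\xi/\sqrt2$. The logarithm
of the operator norm has asymptotically the same distribution as for Gaussian factors,
with the same centering and on the scale $\min\{(L/n)^{2/3},(L/n)^{1/2}\}$, if and
only if
\[
t^{\alpha_*(a)}\,\p(|\xi|>t)\xrightarrow{\;t\to\infty\;}0,
\qquad \alpha_*(a)=\max\Big\{2+\frac{2}{1+a},\ \frac{5+a}{2}\Big\}.
\]
The exponent falls from $4$ to $3$ as $L$ grows to $n$, and then rises back toward
$4$. For complex entries and $a<1$ this is a necessary and sufficient condition for
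the Tracy--Widom law.
\end{abstract}

\section{Introduction}

Large computations seldom apply a random matrix only once. Data may be compressed in
several stages, and a signal in a newly initialized neural network crosses a long
sequence of random layers. The resulting linear map is a product of random matrices,
and its operator norm is the largest factor by which it can stretch an input. This norm
can be computed when the entries are Gaussian. One would like to know when the Gaussian
answer can be trusted for other entries.

For one matrix the picture is clear. The Johnson--Lindenstrauss lemma \cite{JL}
controls the norms of finitely many projected vectors. Duan, Popescu and Matzinger
\cite{DPM} considered the distribution of $\|SX\|^2$ for an $m\times n$ matrix $S$ and
a random vector $X$, both with i.i.d.\ entries. They proved a central limit theorem
when $m/n\to0$ and the fourth moments are finite. They also raised the question of how
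such invariance principles relate to spectra of products and to the Tracy--Widom law.
For the operator norm of one matrix, we recall the criterion found by Lee and Yin
\cite{LY} for Wigner matrices and by Ding and Yang \cite{DY} for singular values.

\begin{known}[Lee--Yin, Ding--Yang]
Let $S$ be an $n\times n$ matrix of i.i.d.\ copies of a real variable $\xi$ with mean
zero and variance one. Then $\|S\|^2$, centered and scaled as in the Gaussian case,
converges to the Tracy--Widom law if and only if $t^4\p(|\xi|>t)\to0$.
\end{known}

What replaces the exponent $4$ for a product of $L$ matrices? There are now $Ln^2$
chances of seeing a huge entry, so one might expect to need more moments. We show that
fewer are needed, and we determine how many.

For complex Gaussian factors, Liu, Wang and Wang \cite{LWW} proved that the logarithm
of the norm has Tracy--Widom fluctuations for $L\ll n$, normal fluctuations for
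$L\gg n$, and a critical law in between. Akemann, Burda and Kieburg \cite{ABK} obtained
this transition independently and conjectured that it is universal. Ahn \cite{Ahn}
proved universality of the critical law for unitarily invariant factors. For general
i.i.d.\ entries, Hanin and Nica \cite{HN} treated the norm of the image of one vector.
Hanin and Jiang \cite{HJ} treated the global distribution of singular values, assuming
four moments and a bounded density, and left local universality open. The recent
preprint \cite{GOE} concerns the Tracy--Widom law for real Gaussian products and
discusses symmetric sub-Gaussian entries. We know of no earlier necessary and
sufficient condition for a growing number of factors.

\subsection{The full dependence on depth}

Fix a real random variable $\xi$ with $\E\xi=0$ and $\E\xi^2=1$. Let $S_1,\dots,S_L$ be
independent $n\times n$ matrices with i.i.d.\ entries. In the real case ($\beta=1$) the
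entries are copies of $\xi$. In the complex case ($\beta=2$) they are copies of
$(\xi+i\xi')/\sqrt2$, with $\xi'$ an independent copy of $\xi$. The depth $L=L(n)$
satisfies $L\asymp n^a$, meaning that $L/n^a$ stays between two positive constants. Put
\[
W=n^{-L/2}S_L\cdots S_1,\qquad \sigma=\min\{(L/n)^{2/3},(L/n)^{1/2}\},
\]
and write $W^g$ for $W$ when $\xi$ is standard normal. The number $\sigma$ is the scale
of the fluctuations found in \cite{LWW}.

\begin{definition}
We say that \emph{invariance holds} if for every $\eps>0$, all large $n$ and all
$s\in\R$,
\[
\p(\log\|W^g\|^2\le s-\eps\sigma)-\eps\le\p(\log\|W\|^2\le s)
\le\p(\log\|W^g\|^2\le s+\eps\sigma)+\eps .
\]
\end{definition}

Our main result (Theorem~\ref{thm:main}) is that for $0<a<3$ invariance holds if and
only if
\begin{equation}\label{eq:tail}
\lim_{t\to\infty}t^{\alpha_*(a)}\p(|\xi|>t)=0,\qquad
\alpha_*(a)=\begin{cases}2+\dfrac2{1+a},&0<a\le1,\\[2mm]
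\dfrac{5+a}2,&1\le a<3.\end{cases}
\end{equation}
No symmetry or density is assumed. For example, suppose $\p(|\xi|>t)\asymp t^{-\gamma}$
with $2<\gamma\le4$, so that a single factor violates the Lee--Yin condition. Among
$0<a<3$, invariance then holds exactly in the window
\[
\frac{4-\gamma}{\gamma-2}<a<2\gamma-5,
\]
which is nonempty precisely when $\gamma>3$. As factors are added, Gaussian behavior
first appears and later disappears.

In Section~\ref{sec:gauss} we prove concentration estimates for Gaussian products,
starting from the moments of the projected norm $\|W^gX\|^2$. In
Section~\ref{sec:vector} we compare $\|WX\|^2$ with its Gaussian counterpart.
Section~\ref{sec:main} proves the main theorem and deduces the limit laws, and
Section~\ref{sec:disc} describes what remains open.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the
Frobenius norm and $\|v\|_p$ for the $\ell^p$ norm. Throughout, $X$ is a standard
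Gaussian vector in $\R^n$ or $\mathbb C^n$, independent of the matrices, and $n$ is
large. Constants $c,C>0$ may depend on the law of $\xi$, on $a$ and on the constants in
$L\asymp n^a$. We abbreviate
\[
r=\frac nL,\qquad N=\frac{\beta n}2,\qquad E_+=\frac{(L+1)^{L+1}}{L^L}\asymp L,
\qquad h=\log^2n .
\]

\section{Concentration of the norm for Gaussian variables}\label{sec:gauss}

This section collects what we need about $W^g$, by an argument that covers real and
complex entries together. We start from three standard facts.

First, $\frac\beta2\|X\|^2$ has the Gamma distribution with shape $N$. By rotation
invariance, conditionally on $X$,
\begin{equation}\label{eq:gamma}
\|W^gX\|^2\overset d=\|X\|^2\prod_{\ell=1}^L\frac{\Gamma_\ell}N,
\end{equation}
where the $\Gamma_\ell$ are independent with that same distribution.

Second, consider the normalized Fuss--Catalan numbers
\[
c_k=\frac{E_+^{-k}}{Lk+1}\binom{(L+1)k}{k}\asymp\frac1{Lk^{3/2}},\qquad k\ge1 .
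\]
The estimate is Stirling's formula, and it is uniform in $L$ and $k$. By Lagrange
inversion, $w(z)=\sum_{k\ge1}c_kz^k$ increases from $0$ to $1/L$ on $[0,1]$ and
satisfies
\begin{equation}\label{eq:FC}
z=E_+w/(1+w)^{L+1}.
\end{equation}

Third, let $\mu_1\ge\dots\ge\mu_n$ be the singular values of $W^g/\sqrt{E_+}$, and let
$T_k=\sum_i\mu_i^{2k}$. Each $T_k$ is a polynomial with nonnegative coefficients in the
entries and their conjugates. By Wick's formula, all joint cumulants of the $T_k$ are
nonnegative, and $\E T_k/n$ is a finite sum of powers of $n$ with nonnegative
coefficients. For fixed $L$ this sum tends to $c_k$ \cite{AGT,BBCC}. Hence
$\E T_k\ge nc_k$ for all $n$, $L$ and $k$.

\begin{theorem}\label{thm:gauss}
Let $L\asymp n^a$ with $0<a\le1$.
\begin{enumerate}
\item Suppose $a<1$ and put $\delta_0=\sigma\log^3n$. Then
$\p(|\mu_1-1|\le\delta_0)\to1$, and
\begin{equation}\label{eq:count}
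\E\#\{i:\mu_i\ge1-\delta\}\le Cr\delta^{3/2}\qquad(\delta_0\le\delta\le1/2).
\end{equation}
Moreover $\E T_k^q\le C_{k,q}r^q$ for fixed positive integers $k,q$.
\item The variables $\log\mu_1$ are tight, and $\limsup_n\p(\mu_1>K)\le CK^{-6}$ for all
$K>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. For a positive semidefinite matrix $M$, as formal power series in $z$,
\[
\E_X e^{\beta zX^*MX/2}=\det(1-zM)^{-\beta/2}
=\exp\Big(\frac\beta2\sum_k\frac{\tr M^k}{k}z^k\Big).
\]
Together with \eqref{eq:gamma} this gives
\[
\E\exp\Big(\frac\beta2\sum_k\frac{T_k}kz^k\Big)=\sum_qm_qz^q,\qquad
m_q=\frac{(N/E_+)^q}{q!}\prod_{i<q}\Big(1+\frac iN\Big)^{L+1}.
\]
The cumulant expansion writes the same series as $e^{G(z)}e^{D(z)}$, where
$G(z)=N\sum_kc_kz^k/k$ and
\[
D(z)=\frac\beta2\sum_k\frac{\E T_k-nc_k}kz^k+\sum_{m\ge2}\frac1{m!}
\sum_{k_1,\dots,k_m}\operatorname{cum}(T_{k_1},\dots,T_{k_m})
\prod_{i=1}^m\frac{\beta z^{k_i}}{2k_i}.
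\]
Every term of $D$ has a nonnegative coefficient. An upper bound on $m_q$ will therefore
bound all the terms of low degree at once.

Comparing sums with integrals gives $\log m_q\le J(q)$, where
\[
J(u)=\int_0^u\log\frac{(1+v/N)^{L+1}}{E_+v/N}\,dv .
\]
Put $u_*=N/L=\beta r/2$. We have $J'\ge0$, $J'(u_*)=J''(u_*)=0$ and $J'''(u)\le u^{-2}$.
So $J(q)\le J(u_*)+6$ for $q\le u_*+2r^{2/3}$. Under the substitution
$u=zG'(z)=Nw(z)$, equation \eqref{eq:FC} reads $J'(u)=-\log z$. Integration by parts
then gives $J(u_*)=\int_0^1u\,dz/z=G(1)$. Therefore
\begin{equation}\label{eq:mq}
\sum_{q\le u_*+2r^{2/3}}m_q\le Cre^{G(1)}.
\end{equation}

The coefficients of $e^{G(z)-G(1)}$ form a probability distribution with mean
$G'(1)=u_*$. By Markov's inequality, those of degree at most $u_*+r^{2/3}$ have total
mass at least $cr^{-1/3}$. Let $j=\lceil\log r\rceil$ and $k_*=r^{2/3}/j$, and let $D_*$
be the sum of the coefficients of $D$ of degree at most $k_*$. Keeping only the term
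$D^j/j!$ of $e^D$, we see that the left side of \eqref{eq:mq} is at least
$cr^{-1/3}e^{G(1)}D_*^j/j!$. Hence
\[
D_*\le C\log r .
\]
In particular each fixed cumulant of a fixed $T_k$ is $O(r)$, which gives the moment
bound.

For an integer $1\le b\le k_*/4$ let $Y_b=\sum_{b<k\le2b}T_k/k$. Since
$rb^{-3/2}\ge\log^{3/2}r$, the bound on $D_*$ gives
\[
\E Y_b\asymp rb^{-3/2},\qquad \operatorname{Var}Y_b\le C\log r .
\]
Each $\mu_i\ge1-1/(2b)$ contributes at least $1/32$ to $Y_b$. Taking
$b=\lfloor1/(2\delta)\rfloor$ proves \eqref{eq:count}. Next take
$b=\lfloor k_*/4\rfloor$, so that $b\delta_0\ge c\log^2n$. By Chebyshev's inequality,
$1\le Y_b\le n$ with probability tending to one. If $\mu_1<1-\delta_0$ then
$Y_b\le n(1-\delta_0)^{2b}<1$. If $\mu_1>1+\delta_0$ then
$Y_b\ge\frac12(1+\delta_0)^{2b}>n$. This proves part 1.

2. By part 1 we may assume $L\asymp n$. Jensen's inequality and \eqref{eq:gamma} give
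$\E\|W^g\|_F^6\le\E\|W^gX\|^6\le Cn^3$, and the upper tail bound follows.

By \eqref{eq:gamma}, $\log(\|W^gX\|^2/n)$ has bounded mean and variance. Markov's
inequality in $X$ then shows that $\p(\|W^g\|_F^2<zn)$ is small, uniformly in $n$, when
$z>0$ is small. Let $\mathcal S_j$ be the $j$th elementary symmetric polynomial in the
squared singular values of $W^g$. By the Cauchy--Binet formula,
\[
\E\mathcal S_j=\binom nj\prod_{i<j}(1-i/n)^L\le\frac{n^j}{j!}e^{-cj(j-1)}.
\]
If $\|W^g\|^2\le\|W^g\|_F^2/(2j)$, then $j!\,\mathcal S_j\ge(\|W^g\|_F^2/2)^j$. Thus
\[
\p\big(\|W^g\|_F^2\ge zn,\ \|W^g\|^2\le zn/(2j)\big)\le(2/z)^je^{-cj(j-1)} .
\]
This is small for large fixed $j$, which proves tightness.
\end{proof}

\section{Repeated random maps preserve the distribution of a vector norm}
\label{sec:vector}

We now follow one random vector through the product. Let
\[
Z=\|WX\|^2/\|X\|^2,\qquad Z_g=\|W^gX\|^2/\|X\|^2 .
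\]
The tail of $\xi$ enters through $\omega(u)=\E\min(u^2\xi^2,u^4\xi^4)$. The ratio
$\omega(u)/u^2$ is at most one and nondecreasing in $|u|$, while
$\omega(u)/u^4\uparrow\E\xi^4\ge1$ as $u\downarrow0$. Also
$\omega(1/t)\ge\p(|\xi|>t)$. If $\p(|\xi|>t)=o(t^{-\alpha})$ with $2<\alpha<4$, then
$\omega(u)=o(|u|^\alpha)$ as $u\to0$.

Let $\varphi$ be the characteristic function of $\xi$. The function
$k(x)=\cos x-1+x^2/2$ is comparable to $\min(x^2,x^4)$, and
$|\sin x-x|\le2|x|\min(1,x^2)$. So for small $u$,
\[
\log|\varphi(u)|=-u^2/2+\E k(u\xi)+O(u^4),\qquad
|\arg\varphi(u)|\le C|u|\,\omega(u)^{1/2}.
\]
For a real unit vector $v$ and $u\ge0$ put
\[
\Omega=\sum_j\omega(uv_j)\le u^2,\qquad
\mathcal D=\re\prod_j\varphi(uv_j)-e^{-u^2/2}.
\]
By Cauchy--Schwarz, the argument of the product has cosine $1-O(u^2\Omega)$. Hence there
is $u_0>0$ such that for $u\le u_0$ and all $v$,
\begin{equation}\label{eq:D}
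|\mathcal D|\le C\Omega,\qquad\text{and}\qquad
\mathcal D\ge c\,\Omega\quad\text{if }\E\xi^4=\infty .
\end{equation}

\begin{theorem}\label{thm:vector}
Suppose $L\le Cn^3$, and use the convention $0^{i\theta}=0$.
\begin{enumerate}
\item If $\p(|\xi|>t)=o(t^{-\alpha})$ for some $2<\alpha<4$, then uniformly for $\theta$
in bounded subsets of $\R$,
\[
|\E Z^{i\theta}-\E Z_g^{i\theta}|\le o\big(|\theta|Ln^{2-\alpha}\big)+o(1).
\]
\item If $\E\xi^4=\infty$, then uniformly for $0<\theta\le1/2$,
\[
\E Z^\theta\le\E Z_g^\theta\,\exp\big(-c\,\theta Ln^2\p(|\xi|>n)+o(1)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $v_\ell$ be the direction of $S_\ell\cdots S_1X$, chosen arbitrarily if this vector
vanishes. Then $Z=\prod_\ell\|S_\ell v_{\ell-1}\|^2/n$, so we study one factor. Fix a
unit vector $v$, put $Y=\|S_1v\|^2/n$, and let $y$ be one coordinate of $S_1v$. The
Laplace transform of $Y$ is
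\[
\mathcal L_v(t)=\big(\E e^{-t|y|^2/n}\big)^n .
\]
In the Gaussian case $Y$ becomes $Y_g=\Gamma_1/N$, with transform
$\mathcal L_g(t)=(1+t/N)^{-N}$.

Let $g$ be an independent standard real or complex Gaussian, and let $s=t/n$. We have
$e^{-s|y|^2}=\E_g\exp(i\sqrt{2\beta s}\,\re(\bar gy))$. Given $g$, we can write
$\sqrt\beta\,\re(\bar gy)=|g|\sum_{j\le\beta n}v'_j\xi_j$, with independent copies
$\xi_j$ of $\xi$. Here $v'$ is a real unit vector with
$\|v'\|_\alpha\le\|v\|_\alpha$ for $\alpha\ge2$. Thus
\begin{equation}\label{eq:lap}
\E e^{-s|y|^2}-\E e^{-s|g|^2}=\E\mathcal D,
\end{equation}
where $\mathcal D$ is evaluated at $v'$ and $u=\sqrt{2s}\,|g|$. We recover powers from
Laplace transforms by
\begin{equation}\label{eq:mellin}
x^z=1+\frac z{\Gamma(1-z)}\int_0^\infty(e^{-t}-e^{-tx})\,t^{-z-1}dt .
\end{equation}
This holds for $x>0$ and $\re z<1$, and also for $x=0$ when $0<z<1$.

1. Let $t\le h$. In \eqref{eq:lap}, apply \eqref{eq:D} on $\{u\le n^{-1/4}\}$. The
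complement has probability at most $2e^{-c\sqrt n/t}$. Since
$\|v\|_\alpha^\alpha\ge n^{1-\alpha/2}$, the difference \eqref{eq:lap} is
$o(s^{\alpha/2}\|v\|_\alpha^\alpha)$, uniformly in $t\le h$ and $v$. In particular both
expectations are at most $e^{-s/2}$, and
\[
|\mathcal L_v(t)-\mathcal L_g(t)|\le
o\big(n^{1-\alpha/2}\big)\|v\|_\alpha^\alpha\,t^{\alpha/2}e^{-t/3},\qquad
\p(Y<1/4)\le e^{h/4}\mathcal L_v(h)\le e^{-h/4}.
\]
Take $z=i\theta$ in \eqref{eq:mellin} and stop the integral at $h$. The error is
$O(e^{-h/4})$ for $x\ge1/4$ and $O(h)$ for $0\le x<1/4$. Hence
\begin{equation}\label{eq:onestep}
|\E Y^{i\theta}-\E Y_g^{i\theta}|\le
o\big(|\theta|n^{1-\alpha/2}\big)\|v\|_\alpha^\alpha+O(n^{-10}).
\end{equation}

It remains to show that $v_\ell$ stays spread out. For independent centered real
variables $\eta_j$ with $\sum_j\E\eta_j^2\le1$, the Fuk--Nagaev inequality \cite{FN}
gives
\[
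\p\Big(\Big|\sum_j\eta_j\Big|>t\Big)\le\sum_j\p(|\eta_j|>t/3)+Ct^{-6}.
\]
So $\p(|y|>t)\le Ct^{-\alpha}\|v\|_\alpha^\alpha+Ct^{-6}$, and
$\E\min(|y|,\sqrt n)^\alpha\le C+C\|v\|_\alpha^\alpha\log n$. On $\{Y\ge1/4\}$, the
corresponding coordinate of the new direction is at most $\min(1,2|y|/\sqrt n)$ in
modulus. Therefore
\[
\E\|v_{\ell+1}\|_\alpha^\alpha\le
Cn^{1-\alpha/2}\big(1+\log n\,\E\|v_\ell\|_\alpha^\alpha\big).
\]
Since $v_0$ is uniform on the sphere, induction gives
$\E\|v_\ell\|_\alpha^\alpha\le Cn^{1-\alpha/2}$ for all $\ell$. Apply
\eqref{eq:onestep} conditionally to each factor, starting from the last, and add the
errors.

2. The coordinates of $v'$ with $|v_j'|^2\ge1/(4n)$ carry at least half of its squared
norm. By monotonicity of $\omega(u)/u^2$, we get $\Omega\ge2n\,\omega(1/n)$ whenever
$u\ge2/\sqrt n$. For $1\le t\le2$, the event $2/\sqrt n\le u\le u_0$ has probability at
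least $c$. By \eqref{eq:D}, for every $t>0$ and every $v$, the difference
\eqref{eq:lap} is at least
\[
cn\,\omega(1/n)\one_{[1,2]}(t)-Ce^{-cn/t}.
\]
By convexity of the $n$th power,
\[
\mathcal L_v(t)-\mathcal L_g(t)\ge cn^2\omega(1/n)\one_{[1,2]}(t)
-Cn\,\mathcal L_g(t)^{1-1/n}e^{-cn/t}.
\]
The integral of the last term against $t^{-1-\theta}dt$ is $O(n^{-10})$, as one sees by
splitting at $t=\sqrt n$. So \eqref{eq:mellin} gives
\[
\E Y^\theta\le\E Y_g^\theta-c\,\theta n^2\omega(1/n)+O(n^{-10})
\]
for every $v$. Since $\frac12\le\E Y_g^\theta\le1$, multiplying over the $L$ factors
proves the claim.
\end{proof}

\section{Long products preserve the distribution of the operator norm}\label{sec:main}

We first locate the scale on which one entry matters. Regard $W$ as a function of the
$\beta Ln^2$ real variables $x=(x_e)$, each of which is a copy of $\xi$. It is affine in
each variable. If $x_e$ belongs to the entry $(i,j)$ of $S_\ell$, then up to a factor of
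modulus one,
\[
\partial_eW=(\beta n)^{-1/2}\,\vb\va^* .
\]
Here $\va^*$ is row $j$ of the product of the earlier factors, and $\vb$ is column $i$
of the product of the later ones. In all partial products each factor is divided by
$\sqrt n$, and an empty product is the identity.

We have $\E\|\va\|^2=\E\|\vb\|^2=1$, while $\|W^g\|$ is of order $\sqrt L$ for $a\le1$.
So an entry must reach the size $\sqrt{nL}$ to compete with the norm. For $a\le1$,
\begin{equation}\label{eq:scale}
(nL)^{\alpha_*(a)/2}\asymp Ln^2,
\end{equation}
and \eqref{eq:tail} says that such entries are unlikely to occur.

\subsection{The exact tail condition}

\begin{theorem}\label{thm:main}
Let $\xi$ have mean zero and variance one, let $\beta\in\{1,2\}$, and let $L\asymp n^a$
with $0<a<3$. Then invariance holds if and only if \eqref{eq:tail} holds.
\end{theorem}

\begin{remark*}
For $a>1$ we replace the operator norm by the norm of one vector, as in \cite{HP,HJ}.
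For $a\le1$, necessity comes from one large entry, a mechanism familiar from
\cite{ABP,LY}.

The main work is sufficiency for $a<1$. We use Lindeberg replacement for a multilinear
polynomial, in the spirit of \cite{MOO}, with a smooth cutoff as in \cite{TV}. With heavy
tails, single rows of the partial products can be very long, so a cutoff on the largest
resolvent entry is unsuitable. Our cutoff controls sums of powers of the derivatives of
$W$. It has to be checked only for Gaussian entries, and it costs only a constant
factor. This is what allows us to reach the exact condition.
\end{remark*}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $1<a<3$]
Here $\sigma=\sqrt{L/n}$, and $\alpha=\alpha_*(a)\in(3,4)$ satisfies
$Ln^2/\sigma\asymp n^\alpha$. If $v$ is a top right singular vector of $W$, then
\[
\|W\|^2\,|\langle X,v\rangle|^2/\|X\|^2\le Z\le\|W\|^2 .
\]
So $\log Z$ and $\log\|W\|^2$ differ by $O(\log n)=o(\sigma)$ in probability. Let
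$M_n=L\,\E\log(\Gamma_1/N)$. The second derivative of $\log\Gamma$ near $N$ is
$(1+o(1))/N$. Hence by \eqref{eq:gamma}, the moment generating function of
$(\log Z_g-M_n)/\sigma$ converges to that of $\mathcal N(0,2/\beta)$. Invariance is
therefore equivalent to
\begin{equation}\label{eq:clt}
(\log Z-M_n)/\sigma\Rightarrow\mathcal N(0,2/\beta).
\end{equation}

Under \eqref{eq:tail}, part 1 of Theorem~\ref{thm:vector}, with $\theta$ a fixed
multiple of $1/\sigma$, gives \eqref{eq:clt}.

Conversely, assume \eqref{eq:clt}. If $\E\xi^4<\infty$ then \eqref{eq:tail} holds.
Otherwise take $\theta=1/\sigma$. Fatou's lemma gives
$\liminf\E Z^\theta/\E Z_g^\theta\ge1$. Part 2 of Theorem~\ref{thm:vector} then forces
$n^\alpha\p(|\xi|>n)\to0$, which is \eqref{eq:tail}.
\end{proof}

\subsection{Necessity for \texorpdfstring{$a\le1$}{a<=1}}

Under a second moment alone, the vectors $\va$ and $\vb$ could be much shorter than
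their mean square suggests. We control them through the Frobenius norm of $W$.

\begin{lemma}\label{lem:big}
There is $c>0$ with the following property. Let $L\ge3$, $t\ge4$ and
$\p(\|W\|_F^2\ge nz)\ge1/2$. Then
\[
\p\big(\|W\|\ge ct\sqrt{z/n}\big)\ge c\min\{1,Ln^2\p(|\xi|>t)\}.
\]
\end{lemma}

\begin{proof}
Let $y_j$ be fixed vectors and $\xi_j$ independent copies of $\xi$. Symmetrization,
Jensen's inequality and the Khintchine--Kahane inequality give
$\E\|\sum_j\xi_jy_j\|\ge c\,(\sum_j\|y_j\|^2)^{1/2}$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:PZ}
\p\Big(\Big\|\sum_j\xi_jy_j\Big\|^2\ge c\sum_j\|y_j\|^2\Big)\ge c .
\end{equation}

Let $\mathcal I$ be the set of coordinates in $S_2,\dots,S_{L-1}$, and let
$e\in\mathcal I$ belong to $S_\ell$. Let $P$ be the product of the factors before
$S_{\ell-1}$, and $P'$ the product of those after $S_{\ell+1}$. Then
$\E[\|W\|_F^2\mid P,P']=\|P\|_F^2\|P'\|_F^2/n$. By Markov's inequality,
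$\|P\|_F^2\|P'\|_F^2\ge n^2z/4$ with probability at least $1/4$. Apply \eqref{eq:PZ} to a
row of $S_{\ell-1}$ and to a column of $S_{\ell+1}$. We obtain $c_1\in(0,1)$ with
\[
\p\big(\|\partial_eW\|\ge c_1\sqrt{z/n}\big)\ge c_1 .
\]

Put $s=c_1t\sqrt{z/n}/4$ and $q=\p(\|W\|\ge s)$. We may assume $\p(|\xi|>t)>0$. Let
$W^{(e)}$ be obtained by resampling $x_e$ from the law of $\xi$ given $|\xi|>t$. The
event $|x_e|\le2$ has probability at least $3/4$ and is independent of $\partial_eW$. On
it, $\|W^{(e)}\|+\|W\|\ge\frac t2\|\partial_eW\|$. So
$\p(\|W^{(e)}\|\ge s)\ge\frac34c_1-q$.

Let $\pi=\min\{c_1/4,|\mathcal I|\p(|\xi|>t)\}$. Among the $e\in\mathcal I$ with
$|x_e|>t$, mark some by independent coin tosses, so that each $e\in\mathcal I$ is marked
with overall probability $\pi/|\mathcal I|$. The events that $e$ is the only marked
coordinate are disjoint. Therefore
\[
q\ge\sum_{e\in\mathcal I}\frac\pi{|\mathcal I|}\big(\p(\|W^{(e)}\|\ge s)-\pi\big)
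\ge\pi(c_1/2-q),
\]
and $q\ge c_1\pi/4$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main} for $a\le1$]
Assume invariance. By Theorem~\ref{thm:gauss},
\[
\p(\|W\|^2\ge cL)\ge1/2,\qquad\limsup_n\p(\|W\|\ge K\sqrt L)\le CK^{-6}.
\]
Apply Lemma~\ref{lem:big} with $z=cL/n$ and $t=CKn$. For large fixed $K$ we get
$\limsup_nLn^2\p(|\xi|>CKn)\le CK^{-6}$. By monotonicity,
$\limsup_tt^{2+a}\p(|\xi|>t)\le CK^{a-4}$. Letting $K\to\infty$ gives
\[
\p(|\xi|>t)=o(t^{-2-a}).
\]
For $a=1$ this is \eqref{eq:tail}.

For $a<1$ we have $Z_g\to1$ in probability. Part 1 of Theorem~\ref{thm:vector}, with
$\alpha=2+a$, now gives $Z\to1$ in probability. By Markov's inequality in $X$, it
follows that $\p(\|W\|_F^2\ge n/8)\ge1/2$. Apply Lemma~\ref{lem:big} again, with $z=1/8$
and $t=CK\sqrt{nL}$. By \eqref{eq:scale},
$\limsup_tt^{\alpha_*(a)}\p(|\xi|>t)\le CK^{\alpha_*(a)-6}$. Let $K\to\infty$.
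\end{proof}

\subsection{Sufficiency for \texorpdfstring{$a\le1$}{a<=1}}

Assume \eqref{eq:tail}, and write $\alpha=\alpha_*(a)\in[3,4)$. Set
\[
H=H(x)=E_+^{-1/2}\begin{pmatrix}0&W\\W^*&0\end{pmatrix}.
\]
Fix $\eps\in(0,1)$ and a smooth nondecreasing function $\chi$ that equals $0$ on
$(-\infty,0]$ and $1$ on $[1,\infty)$. For $E>0$ let
\[
F(H)=\chi\Big(\tr\chi\Big(\frac{H-E}{\eps\sigma}\Big)\Big),\qquad\text{so that}\qquad
\one_{\|H\|\ge E+\eps\sigma}\le F\le\one_{\|H\|>E}.
\]
We will prove
\begin{equation}\label{eq:goal}
\E F(H)-\E F(H^g)\to0,
\end{equation}
uniformly in $|E-1|\le2\delta_0$ if $a<1$, and uniformly in $E>0$ if $a=1$.

This implies invariance. Indeed, by Theorem~\ref{thm:gauss}, $\|H^g\|$ is within
$\delta_0$ of $1$ with probability tending to one in the first case, and $\log\|H^g\|$
is tight in the second. The logarithm is Lipschitz on compact subsets of $(0,\infty)$.
Constants below may depend on $\eps$ but not on $E$. We prove \eqref{eq:goal} in seven
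steps.

\paragraph{(1) Truncation.}
Let $t_n=\sqrt{nL}$. On an atomless probability space, choose an event
$\mathcal B\supset\{|\xi|>t_n\}$ with
\[
\p(\mathcal B)=t_n^{-2}\,\E\xi^2\one_{|\xi|>t_n}=o(t_n^{-\alpha}).
\]
If this probability is positive, then $\E[\xi^2\mid\mathcal B]\le2t_n^2$. On
$\mathcal B$, replace $\xi$ by its conditional mean plus or minus its conditional
standard deviation, with a fair sign. The new variable $\xi_*$ has mean zero and
variance one. By \eqref{eq:tail} and \eqref{eq:scale},
\[
\p(\xi_*\ne\xi)=o\Big(\frac1{Ln^2}\Big),\quad|\xi_*|\le2t_n,\quad
\E|\xi_*|^3\le C\log n,\quad\E\xi_*^4=o(t_n^{4-\alpha})=o(L).
\]
So we may replace $\xi$ by $\xi_*$. Call its law $\nu_*$, and call the standard normal
law $\nu_g$.

Let $\zeta$ be the centered variable whose two values are the roots of
$t^2-(\E\xi_*^3)t-1$. It has the same first three moments as $\xi_*$, and
$|\zeta|\le h$. For $-1\le s\le1$ let
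\[
\nu_s=\tfrac{1+s}2\operatorname{Law}(\zeta)+\tfrac{1-s}2\operatorname{Law}(-\zeta),
\qquad\dot\nu=\partial_s\nu_s .
\]
All these laws and their mixtures have mean zero and variance one. Their fourth moments
are at most some $\kappa=o(L)$, and their sixth moments are $o(nL^2)$. We will pass along
the chain $\nu_g\to\nu_0\to\nu_1\to\nu_*$.

\paragraph{(2) Moments of the derivatives.}
For an ordered tuple $I=(e_1,\dots,e_m)$ write
$\partial_I=\partial_{e_1}\cdots\partial_{e_m}$ and $|I|=m$. Put
\[
A_4=L,\quad B_4=n,\qquad A_6=nL^2,\quad B_6=n^2 .
\]
Let $p\in\{4,6\}$. Suppose the $x_e$ are independent, with mean zero, variance one and
$\max_e\E|x_e|^p=o(B_p)$. We claim that for fixed $m\ge1$,
\begin{equation}\label{eq:mom}
\sum_{|I|=m}\E\|\partial_IH\|_F^p\le\frac{C_m}{A_pB_p^{m-1}} .
\end{equation}

Let $y_k$ be the image of a coordinate vector under $k$ consecutive factors. Put
$\phi_k=\E\|y_k\|^p$ and $d_k=\E\|y_k\|_p^p$. For independent centered variables,
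Rosenthal's inequality states that
$\E|\sum\eta_j|^p\le C(\sum\E|\eta_j|^2)^{p/2}+C\sum\E|\eta_j|^p$. It gives
\[
d_{k+1}\le C\phi_k/B_p+o(1)\,d_k .
\]
Given $y_k$, the squared moduli of the coordinates of $y_{k+1}$ are independent, and
their means sum to $\|y_k\|^2$. Expand the square or the cube of their sum, and use
Cauchy--Schwarz for the cube:
\[
\phi_{k+1}\le\phi_k+d_{k+1}\quad(p=4),\qquad
\phi_{k+1}\le\phi_k+3\sqrt{\phi_kd_{k+1}}+d_{k+1}\quad(p=6).
\]
With $\gamma=2/(p-2)$, both cases give
\[
\phi_{k+1}^\gamma\le\phi_k^\gamma+2d_{k+1}^\gamma,\qquad
d_{k+1}^\gamma\le C\phi_k^\gamma/n+d_k^\gamma/2 .
\]
So $\phi_k^\gamma+2d_k^\gamma$ grows by a factor at most $1+C/n$ at each step. Since
$L\le Cn$, we get $\phi_k\le C$ for $k\le L$, and then $\sum_{k\le L}d_k\le C$. The same
bounds hold for the transposed products.

Now $\partial_IW=0$ unless the coordinates of $I$ belong to distinct factors. List them
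in the order of their factors, and let the $k$th belong to the entry $(i_k,j_k)$. Up to
a factor of modulus one,
\begin{equation}\label{eq:chain}
\partial_IW=(\beta n)^{-m/2}\,\vb\va^*\prod_{k<m}(P_k)_{j_{k+1},i_k}.
\end{equation}
Here $P_k$ is the product of the factors strictly between the $k$th coordinate and the
next. The vector $\va^*$ is a row of the product before the first coordinate, and $\vb$
is a column of the product after the last. These objects are independent.

There are $\beta Ln^2$ choices for the first coordinate. Given the $k$th, the sum of
$\E|(P_k)_{j_{k+1},i_k}|^p$ over the next one is at most $\beta n\sum_ld_l\le Cn$. So the
left side of \eqref{eq:mom} is at most $C_mLn^2\,n^{m-1}(n^mL)^{-p/2}$, as claimed.
Formula \eqref{eq:chain} also shows that $\partial_IH$ has rank at most two for
$I\ne\emptyset$.

\paragraph{(3) A norm adapted to the edge.}
Let $\rho(t)=((t-E)^2+\sigma^2)^{-1/2}$. For Hermitian $H$ and $V$ put
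\[
R=\rho(H),\qquad\|V\|_H=\|R^{1/2}VR^{1/2}\|_F\le\sigma^{-1}\|V\|_F .
\]
Suppose $f$ is smooth and $|f^{(q)}|\le C_q\rho^{q+1}$ for all $q\ge0$. We claim that for
$q\ge1$,
\begin{equation}\label{eq:DK}
\big\|R^{-1/2}\,D^qf(H)[V_1,\dots,V_q]\,R^{-1/2}\big\|_F\le C_q\prod_k\|V_k\|_H .
\end{equation}

We first check that the divided differences satisfy
$|f[t_0,\dots,t_q]|\le C_q\prod_i\rho(t_i)$. Let $\rho_0=\min_i\rho(t_i)$. If the points
have diameter at most $1/(2\rho_0)$, then $\rho\le2\rho_0$ on their convex hull, because
$1/\rho$ is $1$-Lipschitz. The mean value theorem then gives the bound. Otherwise use the
recursion for divided differences with the two extreme points, and induct on $q$.

The Daleckii--Krein formula \cite[Section 2.3]{Hiai} states the following. In an
eigenbasis of $H$, with eigenvalues $t_i$, the $(i_0,i_q)$ entry of
$D^qf(H)[V_1,\dots,V_q]$ is
\[
\sum_{\pi}\sum_{i_1,\dots,i_{q-1}}f[t_{i_0},\dots,t_{i_q}]
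\prod_{k=1}^q(V_{\pi(k)})_{i_{k-1}i_k},
\]
where $\pi$ runs over permutations. Let $\tilde V_k$ be the entrywise absolute value of
$R^{1/2}V_kR^{1/2}$. The matrix in \eqref{eq:DK} is bounded entrywise by
$C_q\sum_\pi\tilde V_{\pi(1)}\cdots\tilde V_{\pi(q)}$, and \eqref{eq:DK} follows.

We use two consequences. With $f=\rho$ we get
$|\partial_t\log\|U\|_{H+tV}|\le C\|V\|_{H+tV}$ for $U\ne0$. Use this first with $U=V$
and then for general $U$. It gives $c_0>0$ such that
\begin{equation}\label{eq:stable}
\|V\|_H\le c_0\quad\Longrightarrow\quad
\tfrac12\|U\|_H\le\|U\|_{H+V}\le2\|U\|_H\quad\text{for all }U.
\end{equation}
Next let $f$ be the derivative of $t\mapsto\chi((t-E)/(\eps\sigma))$. The trace in the
definition of $F$ has derivative $\tr(f(H)V)$ in the direction $V$. This is at most
$C\|V\|_H$ in modulus if $V$ has rank at most two, and \eqref{eq:DK} bounds the higher
derivatives. So for directions of rank at most two,
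\begin{equation}\label{eq:DF}
|D^qF(H)[V_1,\dots,V_q]|\le C_q\prod_k\|V_k\|_H .
\end{equation}

\paragraph{(4) Reduction to two estimates.}
For each even $\ell\in\{0,\dots,L\}$ and each $j\le n$, form a \emph{group} from the
coordinates in row $j$ of $S_\ell$ and column $j$ of $S_{\ell+1}$, whichever exist. The
groups partition the coordinates, and each has at most $4n$ elements. Write $e\sim e'$
for distinct coordinates in one group. There are $O(Ln^3)$ such pairs. Reversing all
signs in a group either leaves $W$ unchanged or reverses the sign of one of its rows or
columns. Hence $F(H(x))$ is unchanged.

Let $\Phi(x)\in[0,1]$ be any smooth function with this sign symmetry. Let $(\nu',\nu'')$
be $(\nu_g,\nu_0)$ or $(\nu_1,\nu_*)$. In either pair the first three moments agree.
Define
\[
\Delta_e=\int\Phi\,d(\nu''-\nu')(x_e),\qquad
\Delta_{ee'}=\iint\Phi\,d\dot\nu(x_e)\,d\dot\nu(x_{e'}).
\]
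Suppose that the following estimates hold uniformly.
\begin{itemize}
\item[(A)] $\sum_e\E\Delta_e\ge-o(1)$ when the $x_e$ are i.i.d.\ with law
$(1-s)\nu'+s\nu''$, $0\le s\le1$.
\item[(B)] $\sum_{e\sim e'}\E|\Delta_{ee'}|\le n^{-c}$ when the $x_e$ are independent
with laws among the $\nu_s$.
\end{itemize}
We claim that then
\begin{equation}\label{eq:onesided}
\E_{\nu_*}\Phi\ge\E_{\nu_g}\Phi-o(1).
\end{equation}

The sum in (A) is the derivative of $\E\Phi$ in $s$. This handles the passages
$\nu_g\to\nu_0$ and $\nu_1\to\nu_*$.

For $\nu_0\to\nu_1$, give each group $v$ its own parameter $s_v\in[-1,1]$, and let
$u(\mathbf s)$ be the resulting expectation of $\Phi$. This is a polynomial in
$\mathbf s$. By the sign symmetry it takes the same value at all corners of the cube. By
(B), $\sum_v|\partial_v^2u|\le n^{-c}$ on the cube. Let the $s_v$ perform independent
Brownian motions started at $0$ and stopped at $\pm1$. The last one stops at a time of
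expectation $O(\log n)$. It\^o's formula gives $|u(\one)-u(0)|\le Cn^{-c}\log n$, which
proves \eqref{eq:onesided}.

To check (B), note that $\dot\nu$ annihilates $1$, $t$ and $t^2$. Taylor's formula in
each variable gives
\begin{equation}\label{eq:taylor2}
|\Delta_{ee'}|\le h^6\sup_{|x_e|,|x_{e'}|\le h}|\partial_e^3\partial_{e'}^3\Phi| .
\end{equation}

\paragraph{(5) The case $a=1$.}
Here $\sigma\asymp1$. Take $\Phi=F$ or $\Phi=1-F$, and in this step put
$\lambda_J=\|\partial_JH\|_F$. By \eqref{eq:DF}, and because $H$ is affine in each
coordinate,
\begin{equation}\label{eq:der}
|\partial_e^q\Phi|\le C_q\lambda_e^q,\qquad
|\partial_e^3\partial_{e'}^3\Phi|\le C(\lambda_e\lambda_{e'}+\lambda_{ee'})^3 .
\end{equation}
Since $\lambda_e$ does not depend on $x_e$, we have $|\Delta_e|\le C\kappa\lambda_e^4$.
By \eqref{eq:mom} with $p=4$, the sum in (A) is $O(\kappa/L)=o(1)$.

Moving $x_{e'}$ within $[-h,h]$ changes $\lambda_e$ by at most $2h\lambda_{ee'}$. Hence
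\[
|\Delta_{ee'}|\le Ch^{12}\big(\lambda_e^6+\lambda_{e'}^6+\lambda_{ee'}^6
+\lambda_{ee'}^3\big).
\]
In (B) the variables are bounded by $h$, so \eqref{eq:mom} applies with $p=6$. With
Cauchy--Schwarz for the last term, the sum in (B) is at most
\[
Ch^{12}\Big(\frac n{A_6}+\frac1{A_6B_6}+\Big(\frac{Ln^3}{A_6B_6}\Big)^{1/2}\Big)
\le Ch^{12}L^{-1/2}.
\]
Thus \eqref{eq:onesided} holds for both $F$ and $1-F$, and \eqref{eq:goal} follows.

\paragraph{(6) The cutoff for $a<1$.}
Now $\sigma$ is polynomially small, and we must work with $\|\cdot\|_H$. Choose
\[
p=\begin{cases}6,&a\le2/5,\\4,&a>2/5,\end{cases}\qquad
\eta=\frac{\min(a,1-a)}{10},\qquad M=\lceil30/\eta\rceil .
\]
With this $p$, estimate \eqref{eq:mom} applies to all the laws in step (1). Put $A=A_p$
and $B=B_pn^{-\eta}$, so that $A\le B$. Let $w_0=1$ and $w_m=AB^{m-1}$ for $m\ge1$.
Define
\[
\Sigma_m(x)=\sum_{|I|=m}\|\partial_IH\|_H^p,\qquad
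\Psi(x)=\sum_{m=1}^Mw_m\Sigma_m(x).
\]
We claim that $\Psi$ is tight for Gaussian entries, uniformly in $|E-1|\le2\delta_0$.

We have $R\le C+R'$, where $R'=(\rho\one_{[1/2,\infty)})(H)$. By \eqref{eq:count},
summing over dyadic $\delta\le1$,
\[
\E\tr(R')^{4/3}\le C\sigma^{-4/3}r\delta_0^{3/2}
+C\sum_\delta r\delta^{3/2-4/3}\le Cr .
\]
So the event $\mathcal E=\{\tr(R')^{4/3}\le K_1r\}$ has probability at least $1-C/K_1$.
It depends only on the singular values of $W$.

Let $P$ be the product of the first $k$ factors, $0\le k<L$, and let $\va^*$ be one of
its rows. Since $\E[W^*W\mid P]=P^*P$, Jensen's inequality and
Theorem~\ref{thm:gauss} show that $\tr(P^*P)^j=O(rL^j)$ in every $L^q$, for fixed $j$.
Let $R_{22}$ be the lower right block of $R$. On $\mathcal E$, H\"older's inequality for
traces gives
\[
\tr(PR_{22}P^*)\le C\tr P^*P+\big(\tr(P^*P)^4\big)^{1/4}(K_1r)^{3/4}.
\]
The right side is $O(rL)=O(n)$ in every $L^q$.

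By rotation invariance, $\one_{\mathcal E}\,\va^*R_{22}\va$ has the same law as
$\one_{\mathcal E}\,o^*PR_{22}P^*o$, with $o$ an independent uniform unit vector. For
$k\ge1$, insert a Haar matrix and its inverse between $S_k$ and $S_{k+1}$. For $k=0$,
multiply $W$ on the right by a Haar matrix. For a fixed positive semidefinite matrix
$T$, the $L^q$ norm of $o^*To$ is at most $C_q\tr T/n$. Hence
$\one_{\mathcal E}\,\va^*R_{22}\va$ is bounded in every $L^q$. By symmetry, so is
$\one_{\mathcal E}\,\vb^*R_{11}\vb$.

Formula \eqref{eq:chain} gives
\[
\|\partial_IH\|_H^2\le\frac C{n^mL}\,(\va^*R_{22}\va)(\vb^*R_{11}\vb)
\prod_{k<m}|(P_k)_{j_{k+1},i_k}|^2 .
\]
By rotation invariance and \eqref{eq:gamma}, an entry of a nonempty Gaussian product is
$O(n^{-1/2})$ in every $L^q$. An entry of an empty product is a Kronecker delta. Apply
H\"older's inequality and count as in step (2). The sum over each new coordinate
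contributes $Cn(1+Ln^{1-p/2})\le Cn$. Thus
\[
\E\one_{\mathcal E}\Sigma_m\le\frac{C_{m,K_1}}{A_pB_p^{m-1}},
\]
and $\Psi$ is tight.

\paragraph{(7) The case $a<1$.}
Fix $K\ge1$, on which constants may now depend. Let $\Phi$ be $F$ or $1-F$, multiplied by
$\chi(2-\Psi/K)$. Reversing the signs in a group conjugates $H$, and every $\partial_IH$
up to sign, by the same diagonal sign matrix. So $\Phi$ has the symmetry of step (4).

Consider the family $\mathbf U(x)=(w_{|I|}^{1/p}\partial_IH)_{0\le|I|\le M}$, which is
affine in each coordinate. For such families put
$\|\mathbf V\|_H=(\sum_I\|V_I\|_H^p)^{1/p}$. In this step let
\[
\lambda_J(x)=\|\partial_J\mathbf U(x)\|_{H(x)} .
\]
Then \eqref{eq:der} again holds everywhere. To see this, write
$\Psi=\sum_{I\ne\emptyset}(\tr RU_IRU_I)^{p/2}$ with $R=\rho(U_\emptyset)$. By
\eqref{eq:DK} and H\"older's inequality in $I$, on $\{\Psi\le2K\}$ its $q$th derivative
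in directions $\mathbf V_1,\dots,\mathbf V_q$ is at most $C_q\prod_k\|\mathbf V_k\|_H$.
The factor $F$ is handled by \eqref{eq:DF}, and $\Phi$ vanishes outside this set.

Since $w_{m+1}\ge Aw_m$ and $w_{m+2}\ge ABw_m$,
\begin{equation}\label{eq:close}
A\sum_e\lambda_e^p+AB\sum_{e,e'}\lambda_{ee'}^p\le
2\big(\Psi+w_{M+1}\Sigma_{M+1}+w_{M+2}\Sigma_{M+2}\big).
\end{equation}
The cutoff does not control the last two terms. For them a crude bound is enough. Let
\[
\Theta(x)=\sigma^{-p}\sum_{m=M+1}^{M+4}w_m\sum_{|I|=m}\|\partial_IH\|_F^p .
\]
By \eqref{eq:mom}, $\E\Theta\le Cn^{4-\eta M}\le n^{-20}$ under every law in (A) and
(B). Those sums have $O(n^4)$ terms, each of modulus at most one. So we may discard the
event $\Theta>1$.

\emph{A local claim.} Let $\Theta(x)\le1$. Let $Q$ be the set obtained from $x$ by
letting one coordinate $e$, or two coordinates $e,e'$, range over $[-h,h]$. Suppose that
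$x\in Q$ and that $\Phi$ does not vanish identically on $Q$. Then the norms
$\|\cdot\|_{H(y)}$, $y\in Q$, agree within a factor $4$, and
\begin{equation}\label{eq:sums}
\sum_{|J|=1}\lambda_J(x)^p\le\frac CA,\qquad
\sum_{|J|=2}\lambda_J(x)^p\le\frac C{AB}.
\end{equation}

To prove the claim, choose $y\in Q$ with $\Psi(y)\le2K$. Each $\partial_IH(y)$ is a
combination of the matrices $\partial_J\partial_IH(x)$, where $J$ runs over the subsets
of the moving coordinates. The coefficients are at most $(2h)^{|J|}$. Since $B\ge(2h)^p$,
the last two terms of \eqref{eq:close} at $y$ are at most $C\Theta(x)\le C$. So
\eqref{eq:close} at $y$ gives, for every $y'\in Q$,
\[
\|\mathbf U(y')-\mathbf U(y)\|_{H(y)}\le Ch^2A^{-1/p}=o(1).
\]
By \eqref{eq:stable}, the norms at $y'$ and $y$ agree within a factor $2$. Taking $y'=x$
also shows $\Psi(x)\le C$. Now \eqref{eq:close} at $x$ gives \eqref{eq:sums}.

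\emph{Proof of (A).} Let $\lambda$ be the value of $\lambda_e$ at $x_e=0$. As a function
of $t=x_e$, the function $\Phi$ differs from its cubic Taylor polynomial at $0$ by at
most $C\lambda^4t^4$, for every real $t$. For $\lambda|t|\le c_0$ this follows from
\eqref{eq:der} and \eqref{eq:stable}, since $\partial_e\mathbf U$ does not depend on
$x_e$. For $\lambda|t|>c_0$, both $\Phi$ and each Taylor term are at most
$C\lambda^4t^4$. Hence $|\Delta_e|\le C\kappa\lambda^4$.

The quantity $\Delta_e$ does not depend on $x_e$, and $\p(|x_e|\le2)\ge3/4$. So
\[
\E\Delta_e\ge-\tfrac43\,\E\big[(\Delta_e)_-\one_{|x_e|\le2}\big].
\]
Suppose $|x_e|\le2$ and $\Theta(x)\le1$, and let $Q$ be the segment in direction $e$. If
$\Phi$ vanishes on $Q$, then $\Phi\ge0$ gives
$\Delta_e\ge-\nu'(|t|>h)\ge-n^{-20}$. Otherwise the local claim applies, so
$|\Delta_e|\le C\kappa\lambda_e(x)^4$ and \eqref{eq:sums} holds.

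Finally, \eqref{eq:sums} implies $\sum_e\lambda_e^4\le C/L$. This is immediate for
$p=4$. For $p=6$, H\"older's inequality bounds the sum by
$C(Ln^2)^{1/3}(nL^2)^{-2/3}=C/L$. Thus $\sum_e\E\Delta_e\ge-C\kappa/L-o(1)=-o(1)$.

\emph{Proof of (B).} Let $\Theta(x)\le1$, and let $Q$ be the square in directions
$e,e'$. It contains $x$. If $\Phi$ vanishes on $Q$, then $\Delta_{ee'}=0$. Otherwise the
local claim gives, for $y\in Q$,
\[
\lambda_{ee'}(y)\le4\lambda_{ee'}(x),\qquad
\lambda_e(y)\le4\lambda_e(x)+8h\lambda_{ee'}(x),
\]
and likewise for $e'$. By \eqref{eq:sums}, the $\lambda$'s at $x$ are polynomially small.
So \eqref{eq:taylor2} and \eqref{eq:der} give
\[
|\Delta_{ee'}|\le Ch^6\big(\lambda_e^3\lambda_{e'}^3+\lambda_{ee'}^3\big)(x).
\]
By H\"older's inequality and \eqref{eq:sums},
\begin{align*}
\sum_{e\sim e'}\lambda_{ee'}^3&\le C(Ln^3)^{1-3/p}(AB)^{-3/p}=CL^{-1/2}n^{3\eta/p},\\
\sum_{e\sim e'}\lambda_e^3\lambda_{e'}^3&\le
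Cn^{2-6/p}\sum_{\text{groups }v}\Big(\sum_{e\in v}\lambda_e^p\Big)^{6/p}
\le Cn^{2-6/p}A^{-6/p}.
\end{align*}
The first bound is at most $n^{-c}$ by the choice of $\eta$. The second equals $CL^{-2}$
for $p=6$. For $p=4$ it equals $Cn^{1/2}L^{-3/2}$, which is at most $n^{-c}$ because
$a>2/5$. This proves (B).

By \eqref{eq:onesided},
\[
\E_{\nu_*}F\ge\E_{\nu_g}F-\p_{\nu_g}(\Psi>K)-o(1),
\]
and the same holds with $1-F$ in place of $F$. Let $n\to\infty$ and then $K\to\infty$,
using step (6). This gives \eqref{eq:goal} and completes the proof of
Theorem~\ref{thm:main}. \qed

\subsection{Limit laws}

For complex Gaussian factors, the limits in parts 1 and 2 below are Theorems 1.3 and 1.2
of \cite{LWW}. The continuous function $F_{\rm crit}$ is the Fredholm determinant of the
kernel (1.15) there. It is a distribution function by part 2 of Theorem~\ref{thm:gauss}.
Part 3 for Gaussian factors was shown just before \eqref{eq:clt}. In each case the limit
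statement for $W$ is equivalent to invariance, so Theorem~\ref{thm:main} gives the
following.

\begin{corollary}
Let $\xi$ have mean zero and variance one, and let $L\asymp n^a$.
\begin{enumerate}
\item Let $\beta=2$ and $0<a<1$. Then $2^{1/3}(n/L)^{2/3}\log(\|W\|^2/E_+)$ converges to
the GUE Tracy--Widom law if and only if $t^{2+2/(1+a)}\p(|\xi|>t)\to0$.
\item Let $\beta=2$ and $L/n\to\tau\in(0,\infty)$. Then $\log(\|W\|^2/n)+\tau/2$
converges to the law $F_{\rm crit}(\cdot\,;\tau)$ if and only if $t^3\p(|\xi|>t)\to0$.
\item Let $\beta\in\{1,2\}$ and $1<a<3$, and let $\psi$ be the digamma function. Then
\[
\sqrt{N/L}\,\big(\log\|W\|^2-L(\psi(N)-\log N)\big)\Rightarrow\mathcal N(0,1)
\]
if and only if $t^{(5+a)/2}\p(|\xi|>t)\to0$.
\end{enumerate}
\end{corollary}

For real entries and $a\le1$ we prove the comparison with Gaussian factors, but we do not
identify the Gaussian limit.

\section{Discussion on the failure of invariance}\label{sec:disc}

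The two branches of $\alpha_*$ have different causes. For $a<1$, an entry of size
$\sqrt{nL}$ creates an outlier and pushes the norm up. For $a>1$, entries larger than $n$
carry part of the variance but add little to the logarithmic growth, so the norm drifts
down. The second branch therefore depends on keeping the Gaussian centering.

For tails just beyond the first branch, we expect the largest entry to determine the
norm, as it does for one heavy-tailed matrix \cite{ABP}.

\begin{conjecture}
Let $\beta=1$ and $0<a<1$. Suppose that $\p(|\xi|>t)\sim ct^{-\gamma}$ with
$2+a<\gamma<\alpha_*(a)$. Then $\sqrt n\,\|W\|/\max_e|x_e|\to1$ in probability.
\end{conjecture}

Two ranges of depth are not covered here. Our replacement argument needs the truncated
fourth moment to be $o(L)$, so it does not reach bounded depth, and we have not treated
depths that grow more slowly than every power of $n$. At the other end, the expansion in
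Section~\ref{sec:vector} suggests that a finite fourth moment shifts $\log\|W\|^2$ by a
multiple of $(\E\xi^4-3)L/n^2$. This shift reaches the scale $\sigma$ at $L\asymp n^3$.
From there on we expect the criterion to involve the values of the moments as well as the
tail.

\end{document}
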